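# Beyond Communication Complexity: Separating One-Layer Transformers from Recurrent Models in Every Reading Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattamishra, Hahn, Blunsom and Kanade bound the size of a one-layer Transformer from below by the communication complexity of its task under an arbitrary partition of the input. We determine how far this bound can be from the truth. Our main result concerns the task of deciding whether $N$ vectors span $\mathbb F_2^{\lceil\log N\rceil}$. A recurrent model solves it with $O(\log^2N)$ bits in any reading order, so no partition is hard. We prove that one-layer Transformers nevertheless need size $N^{\Omega(1)}$, even with arbitrary embeddings and an arbitrary read-out. With $k$ steps of chain of thought they need size $N^{\Omega(1/k)}$. For a non-explicit DNF that also needs only $O(\log^2N)$ bits of recurrent memory, we obtain the optimal bound $\Omega(N)$, even on average. Conversely, every Boolean function with communication complexity at most $c$ under all partitions has a one-layer Transformer of width $O(2^c)$, and this is optimal up to a factor $O(\log N)$.

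## 1 Introduction

Transformers and recurrent models summarize a sequence in different ways. An attention head forms a weighted sum of features of individual tokens. A recurrent model may update its state by any rule. Bhattamishra et al. [1] showed that this difference makes one-layer Transformers and recurrent models incomparable.

Their lower bounds come from two simulations. A small recurrent model gives a short protocol when the input is cut into a prefix and a suffix. A small one-layer Transformer gives a short protocol for *every* partition of the positions [1, Theorem 4]. Bounded Dyck languages separate the models because they are easy for the first kind of partition and hard for the partition into odd and even positions. The advantage of recurrence in that example depends on the reading order: a model that reads the odd positions first needs linear memory too.

This leaves a question about both the architecture and the proof method. If a task is easy under every partition, and easy for recurrent models in every order, must it be easy for a one-layer Transformer?

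**Our Contributions.** The answer is no, and the worst possible gap is singly exponential.

**(i) Span.** Given $N$ vectors in $\mathbb F_2^{\lceil\log N\rceil}$, a model must decide whether they span the space. A recurrent model needs $O(\log^2N)$ bits. A one-layer Transformer needs size $\tilde\Omega(N^{1/12})$. With a constant number of heads and logarithmic precision, it needs width $\tilde\Omega(N^{1/5})$. At polylogarithmic size it needs $\Omega(\log N/\log\log N)$ decoding steps (Theorem 1). The same argument shows that networks with $L$ global pooling layers have optimal size $N^{\Theta(1/L)}$ on this task, for constant $L$ (Theorem 3).

**(ii) A linear separation on average.** Some DNF has recurrent models with $O(\log^2N)$ bits in every order, while one-layer Transformers of size $S$ predict it with accuracy at most $\frac12+3\sqrt{S/N}$ (Theorem 4).

**(iii) A tight converse.** Communication complexity at most $c$ under all partitions implies a one-head Transformer of width $6\cdot2^c$ and logarithmic precision (Theorem 5). For every $c\le\log N$, some function with $c$ bits of recurrent memory in every order needs size $\Omega(2^c)$ (Theorem 6).

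**Our Techniques.** A communication argument uses only the fact that the attention output has few bits. We also use the fact that it is a sum. Our main lemma says that if an additive summary has $s$ bits, then a pairwise independent string of length at least $2^{11}s^5$ probably shares its summary with another string. Random linear maps turn this into a round-elimination argument for Span. The converse finds a commutative algebra of dimension at most $2^c$ inside the function and evaluates products in it with counters.

### 1.1 Related Work

**Lower bounds for one-layer Transformers.** The communication method appears in [1, 2, 3]. Split VC dimension [4] removes the bound on precision, but it is also defined by a partition of the input. On Span, these quantities are all $O(\log^2N)$. Recent lower bounds for parity [5, 6, 7] go beyond communication by restricting the read-out, as does the separation of recurrent networks from Deep Sets in [8]. Some such restriction is necessary there, since one counter determines parity. To our knowledge, no earlier lower bound for an arbitrary read-out is superpolynomially larger than the communication complexity of the worst partition.

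**Linear sketches and commutative computation.** The closest work in technique is that of Chakrabarti and Stoeckl [9]. They use zero-sum theorems and round elimination to study finding a nonzero coordinate with linear queries. They handle any number of rounds modulo a fixed integer, and two rounds over the integers. We need any number of rounds, arbitrary abelian groups, and maxima, one of which already solves their problem.

Kallaugher and Price [10] separate streaming from linear sketching using promise and approximation problems that are hard for simultaneous communication. Span is a total function that is easy in that model. Szegedy [11] showed that bounded communication under all partitions characterizes programs over finite commutative monoids. Theorem 5 is a quantitative relative of his result; our contribution there is the bound linear in $2^c$ and its near-optimality.

Our proofs also borrow the absorption method [12], rounding at a vertex of a polytope [13], the removal of exceptional coordinates from a sketch (compare [14]), sparsification by sampling [15], and the rank method for algebraic branching programs [16].

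## 2 Definitions

Logarithms have base 2. The input is $x\in\Sigma^N$ with $N\ge2$, and $n=\lceil\log N\rceil$.

**Transformers.** We use fixed-point arithmetic as in [1, Appendices B.2 and D]. For $p\ge3$, a $p$-bit number is $j\,2^{-\lfloor p/2\rfloor}$ with $j\in\mathbb Z$ and $|j|<2^{p-1}$. Brackets $[\cdot]$ denote rounding down to such a number, with clamping at the ends of the range.

A one-layer Transformer has $H$ heads, width $m$ and precision $p$. In each head, position $i$ has a $p$-bit logit $a_i$, depending on $(i,x_i,x_N)$. It also has a value $v_i$ consisting of $m$ such numbers, depending on $(i,x_i)$. The head computes

$$
\mu=\max_i a_i,\qquad e_i=[\exp(a_i-\mu)],\qquad Z=\sum_i e_i,\qquad u=\sum_i[e_i/Z]\,v_i, \tag{1}
$$

with exact sums, and returns $[u]$. The *read-out* is an arbitrary function of $x_N$ and the $H$ returned vectors. Our lower bounds allow arbitrary tables of logits and values, so they cover all positional embeddings. The *size* is $S=mHp$, and we write $w=2p+n$.

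With $k$ *decoding steps*, the read-out appends a token from any finite alphabet after each of the first $k-1$ steps, and gives the answer at step $k$. The ordinary forward pass is $k=1$.

**Recurrent Models and Partitions.** As in [1], transition functions are arbitrary and may depend on time. Let $\mathrm{Mem}(f)$ be the least $c$ such that, for every $P\subseteq[N]$, fixing the tokens in $P$ produces at most $2^c$ distinct functions of the other tokens. Equivalently, for every reading order there is a recurrent model for $f$ with $c$ bits of state.

Let $\mathrm{Com}(f)$ be the maximum, over partitions of the positions between Alice and Bob, of the deterministic communication needed for Bob to learn $f$. Then $\mathrm{Com}(f)\le\mathrm{Mem}(f)$. The bound of [1, Theorem 4] says that a one-layer Transformer computing $f$ satisfies $mHw=\Omega(\mathrm{Com}(f))$.

## 3 Span Task

**Task Description.** The vocabulary is $\Sigma=\mathbb F_2^n$, which has fewer than $2N$ tokens. We set $\mathrm{Span}(x_1,\ldots,x_N)=1$ exactly when the tokens span $\mathbb F_2^n$.

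A recurrent model can maintain a basis by Gaussian elimination. It uses $n^2$ bits, and the same transition function works in every order. Likewise, any number of players who hold disjoint parts of the input can each send a basis to a referee. A one-layer Transformer can solve the task by counting every token of the vocabulary. We show that polynomial size is unavoidable.

**Theorem 1.** *If a one-layer Transformer computes Span on all inputs of length $N$ with $k$ decoding steps, then*

$$
\big(2^{44}\,m^5H^{12}w^{11}\big)^k>N.
$$

*In particular, $mH(2p+\lceil\log N\rceil)>N^{1/(12k)}/13$.*

### 3.1 Lower Bounds for Sum and Max Queries

We prove the theorem for a more general model with two kinds of queries.

- A *sum query with $s$ bits*, for an integer $s\ge1$, is a map $Q(x)=\sum_i\gamma_i(x_i)$ into an abelian group that takes at most $2^s$ values. Its *cost* is $2^{11}s^5$.
- A *max query with $H$ coordinates* is a map $Q(x)=(\max_i a_{h,i}(x_i))_{h\le H}$, with real-valued $a_{h,i}$. Its *cost* is $2^6H^2$.

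An algorithm may choose each query after seeing the earlier answers. The costs are chosen to fit the next lemma. Call a string *isolated* by $Q$ if no other string has the same answer.

**Lemma 1.** *Let $Q$ be a query on $\{0,1\}^b$ of cost at most $b$. If $y$ has pairwise independent uniform bits, then $y$ is isolated by $Q$ with probability at most $1/32$.*

Counting alone does not prove this. A sum query might isolate up to $2^s$ strings, whereas a pairwise independent distribution can be supported on only $O(b)$ strings.

*Proof Sketch.* Write a sum query as $g_0+\sum_i y_ig_i$. After deleting a few coordinates, every $g_i$ is a signed sum of a small set of generators. Each generator can also be added or removed by many disjoint *switches*, which are groups of at most $s$ bits that are flipped together. Pairwise independence places $y$ close to a balanced setting of the switches, when distance is measured in the generators. The difference can then be made up by flipping switches, and in more than one way. The full proof is in Appendix A.1.

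**Theorem 2.** *Suppose an algorithm decides Span on all inputs with $x_N=0$ using $k$ adaptive queries, the $t$-th of cost at most the integer $\tau_t\ge64$. Then $\prod_{t=1}^k(32\tau_t)>(N-1)/n$.*

*Proof Sketch.* Split the positions into groups, and fill each group with the nonzero-indexed values of a random linear map. For most vectors $v$, Lemma 1 lets us add $v$ to some tokens of a group without changing the answer to the first query. Each group then acts as a single token, modulo a subspace of small dimension. We repeat for every query. At the end there is still enough freedom to make the input span the space or lie in a proper subspace. The full proof is in Appendices A.2 and A.3.

*Proof of Theorem 1.* Fix $x_N=0$. At each decoding step, all previously generated tokens are known from earlier answers. The logit and value at input position $i$ are therefore known functions of $x_i$, and the contributions of generated tokens to (1) can be computed without queries.

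One max query with $H$ coordinates determines $\mu$ for all heads. One sum query with $Hw$ bits then determines every $Z$. One sum query with $mHw$ bits determines every $u$. Here we use that a sum of $N$ numbers with $p$ bits, or of $N$ products of two such numbers, takes at most $N2^{2p}\le2^w$ values.

Each step contributes

$$
32^3\cdot2^6H^2\cdot2^{11}(Hw)^5\cdot2^{11}(mHw)^5=2^{43}m^5H^{12}w^{10}
$$

to the product in Theorem 2. The claim follows from $(N-1)/n\ge N/(2w)$ and $2^{44/12}<13$. ∎

### 3.2 Networks with Several Pooling Layers

In each layer of a *pooling network*, every position computes $m$ numbers with $p$ bits from its token, its index and the results of earlier layers. Each coordinate is then pooled over all positions by an exact sum or a maximum. The output is any function of the pooled results. This includes stacked Deep Sets layers. It also includes unmasked linear attention, with $m$ counting all pooled entries.

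**Theorem 3.** *A pooling network with $L$ layers that computes Span satisfies $mw>N^{1/(7L)}/16$. There is such a network with $m\le4N^{1/L}$ and $p=O(\log N)$.*

The proof is in Appendix A.4.

**Discussion.** Span is invariant under permutations of the input, and summaries of its parts can be merged with no loss. It is hard for attention because of the form that the merge must take: bases can be merged by Gaussian elimination, but not by a few rounds of sums and maxima of small size. A protocol that records only the lengths of messages cannot detect this.

## 4 A Linear Separation on Average

Theorem 1 concerns exact computation, and its exponent is small. Both restrictions can be removed if the function need not be explicit.

**Theorem 4.** *For all sufficiently large $N$, there are a DNF $f:\{0,1\}^N\to\{0,1\}$ with $N^2$ terms and a distribution $\mathcal D$ such that $\mathrm{Mem}(f)=O(\log^2N)$, and every one-layer Transformer of size $S$ agrees with $f$ under $\mathcal D$ with probability at most $\frac12+3\sqrt{S/N}$.*

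*Proof Sketch.* The task is a form of index lookup in which the index is spread over the input. We draw $N^2$ random partial assignments, each with a designated free position. The model must output the designated bit of the assignment that the input matches. Any $O(\log N)$ input bits leave only $O(\log N)$ candidates, which a recurrent model can track. A fixed attention map has little information about the designated bit of a random assignment, and there are few enough attention maps for a union bound. The full proof is in Appendix B.1.

**Discussion.** By averaging, the theorem also applies to randomized Transformers. The linear bound is optimal: uniform attention recovers any Boolean input with size $O(N)$, by packing $n$ input bits into each coordinate.

## 5 Representing Functions with Low Communication Complexity

We now show that the gap cannot be more than exponential.

**Theorem 5.** *If $f:\{0,1\}^N\to\{0,1\}$ has $\mathrm{Com}(f)\le c$, then $f$ is computed by a one-layer Transformer with one head, uniform attention, width at most $6\cdot2^c$ and precision $O(\log N)$.*

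*Proof Sketch.* The multilinear polynomial of $f$ has rank at most $2^c$ across every partition. We remove $O(2^c)$ variables so that no one or two further variables can increase a certain rank. This forces the remaining variables to enter through a product of commuting matrices. After removing a few more variables, those matrices generate an algebra of dimension at most $2^c$. Products in that algebra are determined by $O(2^c)$ integer counters. The full proof is in Appendix C.

**Theorem 6.** *For all sufficiently large $N$ and every integer $1\le c\le\log N$, some $f:\{0,1\}^N\to\{0,1\}$ has $\mathrm{Mem}(f)\le c$ and requires one-layer Transformers of size greater than $2^c/20$.*

The function tests membership in a suitable list of $2^c-1$ strings (Appendix B.2).

## 6 Discussion and Final Remarks

At precision $\Theta(\log N)$, the least value of $mH$ for a Boolean function lies between $\Omega(\mathrm{Com}(f)/\log N)$ and $O(2^{\mathrm{Com}(f)})$. The lower bound is that of [1], and it is attained by Equality. The upper bound is attained up to a factor $O(\log N)$. Span shows that a superpolynomial gap already occurs for an elementary permutation-invariant task.

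**Limitations.** We do not determine the exponent for Span, and we do not expect $1/12$ to be optimal. Exact correctness is essential for that task, because $n+O(1)$ random subset sums of the tokens decide it with bounded error. An explicit version of Theorem 4 remains open. Our proofs use exact accumulation in (1) and do not cover order-dependent floating-point summation. Theorem 5 does not charge for the embedding table or the read-out. We prove no lower bound for two-layer softmax Transformers.

## A Span Task

### A.1 Proof of Lemma 1

**Max queries.** For each coordinate $h$, sort the positions in decreasing order of $\max(a_{h,i}(0),a_{h,i}(1))$. Let $I_h$ be the first $32H$ positions. At each position, designate one bit that attains this maximum.

The number of positions in $I_h$ where $y$ takes the designated bit has mean $16H$ and variance $8H$. By Chebyshev's inequality, it is zero with probability at most $1/(32H)$. When it is nonzero, no change outside $I_h$ affects coordinate $h$ of the answer. Since $b>32H^2$, some position lies outside every $I_h$. With probability at least $31/32$, flipping it preserves the whole answer.

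**Sum queries.** Write $Q(y)=g_0+\sum_i y_ig_i$. If some $g_i=0$, no string is isolated, so assume all $g_i\ne0$ for $i\in[b]$.

A *relation* is an identity $\sum_i\varepsilon_ig_i=0$ with $\varepsilon_i\in\{-1,0,1\}$, not all zero. Every set of $s+1$ indices supports a relation, since two of its subsets have equal sums. Say that a set $X$ *generates* $i$ if

$$
g_i=\sum_{j\in J}\pm g_j\quad\text{for some }J\subseteq X\setminus\{i\}\text{ with }|J|\le s.
$$

Put $K=128s^3$ and $\eta=1/(4sK)$. Let $\Gamma$ contain each index of $[b]$ independently with probability $\eta$.

**Step 1: Removing exceptional indices.** Start with $C=[b]$. While some $i\in C$ satisfies $\Pr[\Gamma\cap C\text{ generates }i]<1/2$, delete it. For a deleted index $i$, let $C_i$ be the set just before its deletion.

Let $Y$ consist of the deleted indices $i\in\Gamma$ that $\Gamma\cap C_i$ does not generate. Whether $i$ is generated is independent of whether $i\in\Gamma$. Hence $\mathbb E|Y|$ is at least $\eta/2$ times the number of deletions.

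On the other hand, $|Y|\le s$ always. Otherwise take a relation among $s+1$ members of $Y$, and let $i$ be the earliest deleted index in its support. The other indices in the support lie in $\Gamma\cap C_i$ and generate $i$, a contradiction.

There are therefore at most $2s/\eta=2^{10}s^5<b$ deletions. The final set $C$ is nonempty, and $\Gamma\cap C$ generates each of its members with probability at least $1/2$.

**Step 2: Choosing coordinates.** Let $B$ be a maximal subset of $C$ that supports no relation. Then $1\le|B|\le s$. By maximality, each $j\in C$ has an expression

$$
g_j=\sum_{\beta\in B}\phi_\beta(j)\,g_\beta,\qquad\phi_\beta(j)\in\{-1,0,1\}. \tag{2}
$$

**Step 3: Finding switches.** Color $C$ independently and uniformly with $4sK$ colors. Reserve $4K$ colors for each $\beta\in B$. Each color class is distributed as $\Gamma\cap C$, so it generates its $\beta$ with probability at least $1/2$.

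For two colors reserved for $\beta$, these events have nonpositive covariance. The first event is increasing in the first class. Given that class, the second class contains each other element of $C$ independently with probability $\eta/(1-\eta)$. The conditional probability of the second event is therefore decreasing in the first class. Harris's inequality [17] states that an increasing and a decreasing function have nonpositive covariance under a product measure, which proves the claim.

The number of successful colors for $\beta$ thus has mean at least $2K$ and variance at most $K$. It is below $K$ with probability at most $1/K$. Since $s/K<1$, some coloring has at least $K$ successes for every $\beta$.

We obtain pairwise disjoint nonempty sets $J_{\beta,t}\subseteq C$, for $\beta\in B$ and $t\in[K]$, each of size at most $s$, and signs $\varepsilon_j$ such that

$$
g_\beta=\sum_{j\in J_{\beta,t}}\varepsilon_jg_j.
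$$

Call $J_{\beta,t}$ a *switch of type $\beta$*. Let $R$ be the union of the switches, so $|R|\le s^2K$. A switch in state $\theta\in[0,1]$ assigns $z_j=\frac12+(\theta-\frac12)\varepsilon_j$ to its indices. The states $0$ (off) and $1$ (on) give complementary bit strings. Turning a switch of type $\beta$ on adds $g_\beta$ to $\sum_{j\in R}z_jg_j$.

**Step 4: Balancing the switches.** Consider the polytope of fractional states satisfying, for every $\beta\in B$,

$$
\sum_t\theta_{\beta,t}=K/2,\qquad\sum_{j\in R}(z_j-\tfrac12)\phi_\beta(j)=0.
$$

It contains the point where all states are $1/2$. It is cut out of the cube by at most $2s$ equations, so a vertex has at most $2s$ fractional states. Round them to the nearest integer. This gives $z\in\{0,1\}^R$, with $K_\beta$ switches of type $\beta$ on, such that

$$
|K_\beta-K/2|\le s,\qquad\Big|\sum_{j\in R}(z_j-\tfrac12)\phi_\beta(j)\Big|\le s^2. \tag{3}
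$$

**Step 5: Matching the answer.** By pairwise independence, $\sum_{j\in R}(y_j-\frac12)\phi_\beta(j)$ has mean zero and variance at most $s^2K/4$. Except with probability $s\cdot4s^2/K=1/32$, all these sums have absolute value less than $K/4$. Assume this holds, and define the integers

$$
\Delta_\beta=\sum_{j\in R}(y_j-z_j)\phi_\beta(j).
$$

By (3), $|K_\beta+\Delta_\beta-K/2|<K/4+s^2+s<K/2$. Hence $0<K_\beta+\Delta_\beta<K$.

Take any setting $z'$ with exactly $K_\beta+\Delta_\beta$ switches of type $\beta$ on, for every $\beta$. By (2),

$$
\sum_{j\in R}z'_jg_j=\sum_{j\in R}z_jg_j+\sum_\beta\Delta_\beta g_\beta=\sum_{j\in R}y_jg_j.
$$

There are at least two such settings. Extending them by $y$ outside $R$ gives two distinct strings with answer $Q(y)$. So $y$ is not isolated. ∎

### A.2 Eliminating One Query

A *configuration* consists of the following.

- Some positions are *frozen* to fixed tokens. Let $W$ be the span of these tokens.
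- The other positions are partitioned into nonempty *blocks*. Block $j$ has a map $\sigma_j$ that assigns to each $v\in\mathbb F_2^n$ a filling of that block by tokens from $W\cup(v+W)$.

Block $j$ *carries* $v$ if $\sigma_j(v)$ contains a token of $v+W$. We require each block to carry at least $3/4$ of all vectors. The *inputs* of the configuration are obtained by filling every block $j$ with some $\sigma_j(v_j)$.

**Lemma 2.** *Let $Q$ have cost at most $\tau$, and let $b=2^r-1\ge4\tau$. Given a configuration with $\ell\ge4b$ blocks, there is a configuration with at least $\ell/(4b)$ blocks and frozen span $W'$ such that:*

1. *its inputs are inputs of the original configuration;*
2. *$Q$ is constant on its inputs;*
3. *$\dim W'\le\dim W+r$.*

*Proof.* Every cost is at least $64$, so $b\ge256$. Form $\lfloor\ell/b\rfloor$ groups of $b$ blocks. Index the blocks within each group by the nonzero vectors $\alpha\in\mathbb F_2^r$.

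Choose a uniformly random linear map $T:\mathbb F_2^r\to\mathbb F_2^n$, common to all groups. The vectors $T\alpha$ are uniform and pairwise independent. The *base filling* of a group puts $\sigma_\alpha(T\alpha)$ in block $\alpha$. The *contribution* of a set of positions to $Q$ is the corresponding partial sum or vector of partial maxima.

Fix a group and a vector $v$. Call block $\alpha$ *usable* if it carries both $T\alpha$ and $T\alpha+v$. Say that $v$ *succeeds* in the group if there is a nonempty set of usable blocks on which replacing $\sigma_\alpha(T\alpha)$ by $\sigma_\alpha(T\alpha+v)$ preserves the group's contribution. We claim that

$$
\Pr_T[v\text{ does not succeed}]\le1/16. \tag{4}
$$

Each block is usable with probability at least $1/2$, and these events are pairwise independent. By Chebyshev's inequality, fewer than $b/4$ blocks are usable with probability at most $4/b\le1/32$.

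Now generate $T$ as $T\alpha=T_0\alpha+\lambda(\alpha)v$, where $T_0$ is a uniform linear map and $\lambda$ is an independent uniform linear functional. Since

$$
\{T\alpha,\,T\alpha+v\}=\{T_0\alpha,\,T_0\alpha+v\},
$$

the set of usable blocks depends only on $T_0$. Condition on a $T_0$ with at least $b/4\ge\tau$ usable blocks.

For a bit string $y$ indexed by these blocks, let $Q'(y)$ be their contribution when block $\alpha$ is filled with $\sigma_\alpha(T_0\alpha+y_\alpha v)$. This is a query of the same kind as $Q$, with no greater cost. In the sum case, each value of $Q'$ is a value of $Q$ minus a fixed constant, so $Q'$ takes at most $2^s$ values.

The base filling corresponds to $y_\alpha=\lambda(\alpha)$, and these bits are pairwise independent and uniform. By Lemma 1, with probability at least $31/32$ another string has the same value of $Q'$. In that case $v$ succeeds. This proves (4).

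Set the first group aside. By (4) and Markov's inequality, the following holds with probability at least $1/2$: among the other groups, at most $1/8$ of the pairs (group, $v$) fail. By Chebyshev's inequality, the following holds with probability at least $1-4/b>1/2$: more than $b/2$ blocks $\alpha$ of the first group carry $T\alpha$. Fix a $T$ with both properties.

At least half of the other groups succeed for at least $3/4$ of all vectors. These groups are the new blocks. Their number is at least $(\lfloor\ell/b\rfloor-1)/2\ge\ell/(4b)$. For a new block, let $\sigma'(v)$ be a modified filling witnessing success if $v$ succeeds, and the base filling otherwise. Freeze all remaining groups at their base fillings, and freeze the ungrouped blocks at $\sigma_j(0)$.

All frozen tokens lie in $W+\operatorname{im}T$. The first group contains a token of $T\alpha+W$ for at least $2^{r-1}$ nonzero vectors $\alpha$. These $\alpha$ span $\mathbb F_2^r$, because a hyperplane has only $2^{r-1}-1$ nonzero vectors. Thus $W'=W+\operatorname{im}T$, which gives (3) in the statement.

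Every token of $\sigma'(v)$ lies in $W'\cup(v+W')$. If $v$ succeeds, a modified usable block contains a token of $T\alpha+v+W\subseteq v+W'$. So the new block carries $v$, and we have a configuration. Each old block is filled by a value of its old map, which gives the first assertion. Each new block always makes its base contribution, which gives the second. ∎

### A.3 Proof of Theorem 2

Suppose $\prod_t(32\tau_t)\le(N-1)/n$. Let $b_t=2^{r_t}-1$ be the least number of this form that is at least $4\tau_t$. Then $b_t\le8\tau_t$, so $\prod_t4b_t\le(N-1)/n$.

Start with $x_N$ frozen to $0$ and with $N-1$ singleton blocks, each having $\sigma_j(v)=v$. Suppose the first $t-1$ answers are constant on the current configuration. Then the $t$-th query is fixed. There are at least $(N-1)/\prod_{j<t}4b_j\ge4b_t$ blocks, so Lemma 2 makes this answer constant as well.

After $k$ applications, at least $n$ blocks remain, and the algorithm gives the same output on every input of the configuration. Moreover,

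$$
2^{\dim W}\le\prod_t(b_t+1)<N\le2^n,
$$

so $W$ is a proper subspace.

Filling every block with $\sigma_j(0)$ gives an input contained in $W$. This input does not span.

Each block carries more than half of all vectors, so it carries a vector outside any given proper subspace. We can therefore choose $v_1,v_2,\ldots$ successively, with $v_j$ carried by block $j$ and outside $W+\langle v_1,\ldots,v_{j-1}\rangle$, until this sum is the whole space. At most $n$ blocks are needed; fill the others with $\sigma_j(0)$. The resulting input spans, since its frozen tokens span $W$ and it has a token in each $v_j+W$.

The algorithm is wrong on one of these two inputs. ∎

### A.4 Proof of Theorem 3

Each layer is simulated by a sum query with $mw$ bits and a max query with $m$ coordinates. Theorem 2 gives

$$
N<2w\,(2^{27}m^7w^5)^L\le\big(2^{28}(mw)^7\big)^L,
$$

which is the lower bound.

For the construction, let $U$ be the span of the tokens found so far, initially $\{0\}$. In the next layer put $t=\min(\lceil n/L\rceil,\,n-\dim U)$, and fix a linear surjection $\pi:\mathbb F_2^n\to\mathbb F_2^t$ that vanishes on $U$. For each $y\in\mathbb F_2^t$, use one maximum to find the largest token with $\pi(x_i)=y$. Here tokens are read as nonnegative integers, and other positions contribute $-1$.

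If the values $y$ that occur do not span $\mathbb F_2^t$, the input does not span. Otherwise the new tokens increase $\dim U$ by at least $t$. After $L$ layers the answer is known. The width is at most $2^{\lceil n/L\rceil}\le4N^{1/L}$. ∎

## B Non-Explicit Lower Bounds

For a Transformer on $\{0,1\}^N$, its *attention map* $\Phi$ sends $x$ to $x_N$ together with the vectors returned by the heads. This map takes at most $2^{S+1}$ values. It is determined by $4NH$ logits and $2NmH$ value entries. Hence, for fixed $(m,H,p)$, there are at most $2^{6NS}$ attention maps.

### B.1 Proof of Theorem 4

A random *pattern* consists of a uniform designated position $i$ and a partial assignment. Each position other than $i$ is assigned independently with probability $1/2$, and receives a uniform bit if assigned.

Draw $N^2$ independent patterns. Let $f(x)=1$ when $x$ matches some pattern and has a $1$ at that pattern's designated position. This is a DNF with $N^2$ terms. The distribution $\mathcal D$ chooses one of the patterns uniformly, then a uniform string matching it. We show that each of three properties holds with probability $1-o(1)$.

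**The patterns are mutually exclusive.** Given their designated positions, two patterns conflict independently with probability $1/8$ at each of at least $N-2$ positions. The failure probability is at most $N^4(7/8)^{N-2}$.

**The recurrent memory is small.** Put $t=\lceil10\log N\rceil$. A pattern is consistent with a given assignment to $t$ positions with probability at most $(3/4)^{t-1}$. The probability that some such assignment is consistent with $t$ patterns is at most

$$
\big(2N^3(3/4)^{t-1}\big)^t=o(1).
$$

Assume there is none. Fixing fewer than $t$ positions gives at most $2^t$ subfunctions. After fixing at least $t$ positions, the subfunction is determined by the fewer than $t$ consistent patterns and those of their designated bits that have been fixed. There are at most $(2N^2+1)^t$ possibilities. So $\mathrm{Mem}(f)=O(\log^2N)$.

**All attention maps have small advantage.** Fix $\Phi$. For a pattern with designated position $i$, let $\delta$ be the total variation distance between the laws of $\Phi(x)$ under $x_i=0$ and $x_i=1$, where $x$ is a uniform matching string.

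For uniform $x\in\{0,1\}^N$, define

$$
J(\theta)=\mathbb E_{i,P}\,I(x_i;\Phi(x)\mid x_P),
$$

where $i$ is uniform and $P$ contains each other position independently with probability $\theta$. The bits are independent, so the mutual information equals $I(x_i;\Phi(x),x_P)$. Hence $J$ is nondecreasing.

Order the positions by independent uniform times in $[0,1]$. The chain rule in this order, averaged over the times, gives

$$
N\int_0^1J(\theta)\,d\theta=I(x;\Phi(x))\le S+1.
$$

Thus $J(1/2)\le4S/N$. Pinsker's inequality gives $\mathbb E\delta^2\le2J(1/2)$, so $\mathbb E\delta\le3\sqrt{S/N}$.

By Hoeffding's inequality, the average of $\delta$ over the $N^2$ patterns exceeds $6\sqrt{S/N}$ with probability at most $e^{-18NS}$. At most $S^2$ triples $(m,H,p)$ have product $S$. A union bound over all attention maps of all sizes gives failure probability at most

$$
\sum_{S\ge1}S^2\,2^{6NS}e^{-18NS}=o(1).
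$$

Fix patterns with all three properties. Under $\mathcal D$, the value of $f$ is the designated bit of the chosen pattern. Even a read-out that is told the pattern predicts this bit with probability at most $(1+\delta)/2$. Averaging over the patterns proves the theorem. ∎

### B.2 Proof of Theorem 6

Let $M=2^c-1<N$, and consider indicator functions of sets of $M$ strings. Fixing any set of positions gives at most $M+1$ subfunctions: one for each restriction of a listed string, and the zero function. So each of these functions has $\mathrm{Mem}(f)\le c$.

If a Transformer accepts exactly $M$ strings, its accepted set is a union of at most $M$ fibers of its attention map. The number of such sets over all Transformers of size at most $M/10$ is at most

$$
N^3\cdot2^{6NM/10}\cdot\big(2^{M/10+1}+1\big)^M\le2^{0.8NM}
$$

for large $N$. There are $\binom{2^N}{M}\ge2^{M(N-\log N)}>2^{0.8NM}$ sets of $M$ strings. One of them therefore requires size greater than $M/10\ge2^c/20$. ∎

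## C Proof of Theorem 5

A *counter* is a sum $\sum_i\gamma_i(x_i)$ with each $\gamma_i(x_i)$ an integer in $[0,4N]$. Take $p=2n+8$ and make all logits zero. Then (1) returns exactly $[1/N]$ times each counter placed in the values, and $[1/N]\ne0$. It therefore suffices to determine $f$ from $6r$ counters, where $r=2^c$.

If $r\ge N$, use one counter per input bit. So assume $r<N$, and that $f$ is not identically zero. Choose a prime $q$ with $r<q\le2r$. Let $F$ be the multilinear polynomial over $\mathbb F_q$ that agrees with $f$.

A protocol with $c$ bits partitions the accepted inputs into at most $r$ rectangles. Hence, for every $X\subseteq[N]$, there are multilinear polynomials $g_t,h_t$ with

$$
F=\sum_{t\le r}g_t(x_X)\,h_t(x_{[N]\setminus X}). \tag{5}
$$

**Step 1: Saturating the rank.** For disjoint $A,B\subseteq[N]$, put $C=[N]\setminus(A\cup B)$. Let $M_{A,B}$ be the matrix with rows $a\in\{0,1\}^A$, columns $b\in\{0,1\}^B$ and entries $F(a,b,x_C)$. Let $\rho(A,B)$ be its rank over $\mathbb F_q(x_1,\ldots,x_N)$. By (5), $\rho(A,B)\le r$.

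Choose $A,B$ to maximize $3\rho(A,B)-|A|-|B|$, and write $M=M_{A,B}$ and $\rho=\rho(A,B)$. Comparison with $A=B=\emptyset$ gives $\rho\ge1$ and $|A|+|B|\le3r$. Moving one or two variables from $C$ into $A$ or $B$ cannot increase the rank.

For $i\in C$, the matrix $M_{A,B\cup\{i\}}$ consists of the two blocks $M|_{x_i=0}$ and $M|_{x_i=1}$. By multilinearity its column space contains that of $M$, so the two spaces are equal. The unique reduced echelon basis of this space therefore does not involve $x_i$. This holds for all $i\in C$, so the basis has entries in $\mathbb F_q$. The same argument applies to rows. Consequently

$$
M=U\,P(x_C)\,V,
$$

where $U$ and $V$ are constant matrices of rank $\rho$, and $P$ is a nonsingular $\rho\times\rho$ matrix of multilinear polynomials.

The polynomial $\det P$ has degree at most $r<q$ in each variable, so it is nonzero at some $z\in\mathbb F_q^C$. Absorbing $P(z)$ into $V$, assume that $P(z)$ is the identity matrix $I$.

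**Step 2: Factoring into commuting matrices.** Let $P_i$ denote $P$ with $x_i=z_i$, and let $P_{ij}$ denote $P$ with both $x_i=z_i$ and $x_j=z_j$. These matrices are nonsingular, since they specialize to $I$.

For distinct $i,j\in C$, the matrix $M_{A\cup\{i\},B\cup\{j\}}$ has rank at most $\rho$. Cancel $U$ and $V$ from its four blocks, then take linear combinations of block rows and of block columns. This gives

$$
\operatorname{rank}\begin{pmatrix}P_{ij}&P_i\\P_j&P\end{pmatrix}\le\rho.
$$

The Schur complement vanishes, so $PP_i^{-1}=P_jP_{ij}^{-1}$. Thus $G_i:=PP_i^{-1}$ involves no $x_j$ with $j\ne i$. Substituting $z_j$ for all those variables shows that

$$
G_i(x_i)=I+(x_i-z_i)E_i
$$

for a constant matrix $E_i$. Iterating $P=G_iP_i$ gives $P=\prod_{i\in C}G_i(x_i)$, with the factors in any order. Comparing the coefficients of $(x_i-z_i)(x_j-z_j)$ in two orders shows that the $E_i$ commute.

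**Step 3: Bounding the algebra.** For $D\subseteq C$, let $\mathcal V(D)$ be the span of the products $\prod_{i\in Y}E_i$ over all $Y\subseteq D$. The space $\mathcal V(C)$ is spanned by the coefficient matrices of $P$. The map $E\mapsto UEV$ is injective, so (5) with $X=C$ gives $\dim\mathcal V(C)\le r$.

Start with $D=\emptyset$, and add an index to $D$ as long as doing so enlarges $\mathcal V(D)$. This stops with $|D|<r$. For each $i\in C\setminus D$ we then have $E_i\mathcal V(D)\subseteq\mathcal V(D)$. Since $I\in\mathcal V(D)$, the commutative unital algebra $\mathcal A$ generated by these $E_i$ lies in $\mathcal V(D)$. Its dimension is at most $r$.

The value $f(x)$ is determined by the at most $4r$ bits indexed by $A\cup B\cup D$, together with

$$
\Pi(x)=\prod_{i\in C\setminus D}G_i(x_i)\in\mathcal A.
$$

Use one counter for each of those bits.

**Step 4: Computing the product with counters.** A finite-dimensional commutative algebra is a direct product of local algebras. Consider one factor of $\mathcal A$, with dimension $d$, maximal ideal $\mathfrak m$ and residue field $\kappa$. We determine the component of $\Pi(x)$ in this factor with $2d$ counters. The unit and non-unit terms of the product are handled separately.

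The unit group is $\kappa^\times\times(1+\mathfrak m)$. The first group is cyclic of order less than $q^{\dim\kappa}$. The second has order $q^{\dim\mathfrak m}$, so it is a product of cyclic groups whose orders are powers of $q$. Fix generators of all these cyclic groups. The exponents of a unit can then be written with $\dim\kappa+\dim\mathfrak m=d$ digits in base $q$. Summing each digit over the unit terms uses $d$ counters and determines their product.

Give each non-unit term the label $\ell_i=2i-x_i\in[2N]$, and choose a prime $q'$ with $2N<q'\le4N$. For each $e=0,\ldots,d-1$, use a counter that sums the residues $\ell_i^e\bmod q'$ over the non-unit terms. The counter for $e=0$ gives their number. If there are at least $d$, the product is zero, because $\mathfrak m^d=0$. Otherwise Newton's identities over $\mathbb F_{q'}$ recover their labels, and hence the terms themselves.

The dimensions of the local factors sum to at most $r$, so $2r$ counters determine $\Pi(x)$. Together with Step 3, at most $6r$ counters determine $f(x)$. ∎
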